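\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gap}{gap}

\title{Optimality Controls Soft-Margin Kernel Sum Classifiers\\ Only Under Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the optimal SVM with $\ell_2$ slack generalizes on a sum of $m$ kernels, given that the optimal SVM for each base kernel has norm at most $B$.
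Meyer and Honorio (2019) state a rate of $O(Bm^{0.208}/\sqrt n)$ for $n$ samples.
We show that no vanishing rate holds: every base classifier can have bounded norm and test error $O(1/m)$, while the kernel sum classifier has zero training error and test error $1-O(1/m)$.
Label noise restores generalization.
If both labels have conditional probability at least $\eta$, the worst-case expected generalization gap has order $\min\{1,mB/\sqrt{\eta n}\}$, with upper and lower bounds that match up to a factor of $\ln\ln m$.
At fixed accuracy, the sample complexity is $\Theta(m^2B^2/\eta)$.
Finally, among smooth convex losses, noise is unnecessary exactly when the loss has no minimizer.
\end{abstract}

\section{Introduction}

Adding kernels is the simplest way to combine several representations of the same data.
A Support Vector Machine (SVM) with one kernel generalizes well if its weight vector is short \cite{bm}.
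The standard bounds for multiple kernel learning likewise assume that the weight vector of the \emph{combined} classifier is short \cite{sb,cmr,kb}.
Meyer and Honorio \cite{mh} proposed to derive this assumption from optimality.
They assume only that the optimal SVM for each of $m$ base kernels has norm at most $B$, and they use the Karush-Kuhn-Tucker (KKT) conditions to control the optimal SVM for the sum.
For feature vectors of length at most $R$, this gives a Rademacher bound of $O(BRm^{0.208}/\sqrt n)$.
They state this bound for separable data, and also for the SVM with $\ell_2$ slack and penalty $C=\frac12$.
They close by suggesting that optimality conditions should be needed for lower bounds, and that their idea should extend to other convex problems.

We determine how far this idea reaches for non-separable data.
The separable results of \cite{mh} are unaffected, but the extension to slack variables is false.
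Optimality of the base classifiers does still imply generalization of the sum when the labels are noisy, for a different reason.
An optimal classifier fits some of the noise in every direction that its kernel makes available.
A short optimal solution therefore certifies that the kernel has few such directions, and this property survives addition.

We know of no other bound for the soft-margin kernel sum classifier that vanishes under the assumptions of \cite{mh} alone.
For fixed $C$, the a priori bound on its squared norm has order $n$.
At this scale, neither norm-based bounds \cite{bm,sb,cmr} nor uniform stability \cite{be} tend to zero.
Spectral bounds \cite{bbm,z05,blm,kb} require information about the eigenvalues of the kernels, which we instead derive from optimality.
Optimality has long been used in leave-one-out analysis \cite{jh,vc,z03}, with recent developments in \cite{rr}, and sharp margin bounds are now available for the separable SVM \cite{hk}.
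The closest precursor to our use of noise is the observation of Belkin, Ma and Mandal \cite{bmm} that fitting noisy labels forces a large norm.

\textbf{Contributions.}
We first give examples that apply to every penalty $C>0$.
\begin{itemize}
\item \textbf{Counterexamples:}
Two base solutions can have squared norm $O(1/n)$ while the solution for their sum has squared norm $Cn/4$, the largest value possible.
Further, on i.i.d.\ data, all base classifiers can have bounded norm and test error $O(1/m)$ while the sum has no training errors and test error $1-O(1/m)$.
\end{itemize}
We then assume that both labels have conditional probability at least $\eta$ everywhere, and we set
\begin{equation}\label{eq:rho}
\rho:=\frac{mBR}{\sqrt{\eta n}}.
\end{equation}
\begin{itemize}
\item \textbf{Kernel Sums:}
The expected generalization gap is $O(\rho\ln\ln m)$, and it can be $\Omega(\min\{1,\rho\})$.
So the optimal exponent of $m$ is $1$, and the guarantee necessarily degrades as the noise decreases.
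\item \textbf{Kernel Subsets:}
The gap is $O(\sqrt{\rho\ln(e+1/\rho)})$ simultaneously for the sums of all subsets of kernels.
At fixed accuracy, sums and subsets both have sample complexity $\Theta(m^2B^2/\eta)$ when $R=1$.
\item \textbf{Other Losses:}
Without noise, bounded base solutions imply that the sum generalizes if and only if the smooth convex training loss has no minimizer.
Thus the principle of \cite{mh} holds for logistic regression and fails for least squares.
\end{itemize}

\section{Preliminaries}

The dataset $(x_1,y_1),\ldots,(x_n,y_n)$ has labels in $\{-1,1\}$ and, unless stated otherwise, is drawn i.i.d.\ from a distribution $\cD$.
A kernel $k$ has a feature map $\phi$ into a separable Hilbert space, a kernel matrix $K$, and a labeled kernel matrix $\tilde K=[y_iy_jk(x_i,x_j)]_{i,j}$.
For base kernels $k_1,\ldots,k_m$ and $\cI\subseteq[m]$, let $k_\cI:=\sum_{t\in\cI}k_t$ and $k_\Sigma:=k_{[m]}$.
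Their feature maps are concatenations of the base feature maps.
We write $u_+:=\max\{u,0\}$.
The letter $c$ denotes a positive absolute constant that may change between occurrences.

\subsection{Non-separable SVM}

\begin{definition}[Kernel SVM with $\ell_2$ Slack]\label{def:svm}
Let $C>0$ and $\ell(u):=\frac12(1-u)_+^2$.
The optimal classifier for $k$ is $f=\ip{w}{\phi(\cdot)}$, where $w$ is the unique minimizer of
\[
J(w):=\frac12\|w\|^2+C\sum_{i=1}^n\ell\big(y_i\ip{w}{\phi(x_i)}\big).
\]
\end{definition}
This is the primal problem of \cite{mh} with the slack variables eliminated.
Its KKT conditions are
\begin{equation}\label{eq:kkt}
\xi_i=(1-y_if(x_i))_+,\qquad \alpha_i=C\xi_i,\qquad w=\sum_i\alpha_iy_i\phi(x_i).
\end{equation}
They imply the first statement below, and $J(w)\le J(0)$ implies the second:
\begin{equation}\label{eq:apriori}
\|w\|^2=\alpha^\top\tilde K\alpha=C\sum_i\xi_i(1-\xi_i)\le\frac{Cn}4,\qquad\qquad \sum_i\xi_i^2\le n .
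\end{equation}
The subscripts $t$, $\cI$ and $\Sigma$ mark the solutions for $k_t$, $k_\cI$ and $k_\Sigma$, all with the same $C$.

\begin{definition}
The base kernels are \emph{$(B,R)$-bounded} if $k_t(x,x)\le R^2$ for all $x,t$ and, at the given sample size, $\E\|w_t\|^2\le B^2$ for all $t$.
The distribution $\cD$ is \emph{$\eta$-noisy} if $\eta\le\Pr[y=1\mid x]\le1-\eta$ almost surely.
\end{definition}
The first condition is the assumption of \cite{mh}, required here only in expectation.

\subsection{Generalization Gap}

Fix $\gamma\in(0,1]$ and let $\psi(u):=\min\{1,(1-u/\gamma)_+\}$ be the ramp loss.
Define
\[
\gap(f):=\E_{(x,y)\sim\cD}\,\psi(yf(x))-\frac1n\sum_{i=1}^n\psi(y_if(x_i)).
\]
The test error $\Pr[yf(x)\le0]$ is at most the training ramp loss plus $\gap(f)$.
For a fixed class $\cF$, the quantity $\E\sup_{f\in\cF}\gap(f)$ is at most $2/\gamma$ times the expected Rademacher complexity of $\cF$ \cite{bm}.
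So a lower bound on the gap also limits every Rademacher analysis of optimal classifiers.

\subsection{Effective Dimension}

The effective dimension \cite{z05} of a kernel matrix is $d(K):=\tr[CK(I+CK)^{-1}]$.
Let $z_i:=\sqrt C\,y_i\phi(x_i)$.
Then $d(K)$ is the sum of the ridge leverage scores \cite{am}
\begin{equation}\label{eq:lev}
h_i:=\Big\langle z_i,\Big(I+\sum_jz_jz_j^\top\Big)^{-1}z_i\Big\rangle
=\max_{g\ne0}\frac{\ip g{z_i}^2}{\|g\|^2+\sum_j\ip g{z_j}^2},
\end{equation}
which do not depend on the labels.
We use three facts.
\begin{enumerate}
\item[(D1)] Deleting some $z_j$, or multiplying them by factors in $[0,1]$, does not increase $d$.
Indeed, $d=\sum\lambda/(1+\lambda)$ over the eigenvalues $\lambda$ of $\sum_jz_jz_j^\top$.
\item[(D2)] We have $d(K_\Sigma)=\sum_t\tr[CK_t(I+CK_\Sigma)^{-1}]\le\sum_td(K_t)$.
\item[(D3)] The ratio $\E\,d(K)/n=\E\,h_1$ is non-increasing in $n$, by \eqref{eq:lev}.
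\end{enumerate}

\section{SVM Counterexamples for Sums of Kernels}

Theorem 6 of \cite{mh} states that $\|w_\Sigma\|^2\le\frac13(\|w_1\|^2+\|w_2\|^2)$ for two kernels when $C=\frac12$.
In fact, the trivial bound \eqref{eq:apriori} cannot be improved even when the base norms tend to zero.

\begin{theorem}\label{thm:norm}
Let $C>0$ and let $n\ge2/C$ be even.
There are a dataset and two kernels with $R=1$ such that
\[
\|w_1\|^2,\ \|w_2\|^2\le\frac2{Cn}\qquad\text{and}\qquad\|w_\Sigma\|^2=\frac{Cn}4 .
\]
\end{theorem}
\begin{proof}
Let $\eps:=\sqrt{2/(Cn)}\le1$.
Take inputs in $[-1,1]^2$, with half of the vectors $y_ix_i$ equal to $(1,\eps-1)$ and the other half equal to $(\eps-1,1)$.
Let $k_t$ be the linear kernel on coordinate $t$.
For the sum, $w=(1,1)/(2\eps)$ and $\xi_i=\frac12$ satisfy \eqref{eq:kkt}, and $\|w\|^2=Cn/4$.
For either base kernel, $J'(0)=-Cn\eps/2<0$ and $J'(\eps)=\eps+\frac{Cn}2(1-\eps)^2\eps>0$.
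Hence $0<w_t<\eps$.
\end{proof}

The discrepancy comes from the dual problem.
The Lagrange dual contains the term $-\frac C2\|\xi\|^2$, whereas \cite{mh} uses $-\frac12\|\xi\|^2$.
After this correction, the factor $2C-1$ that vanishes in their proof becomes $C$.
Their dual as printed is the correct dual for the penalty $C^2$, so our examples cover both readings.

A large norm need not cause poor generalization.
Our next example shows that generalization fails as well.

\begin{theorem}\label{thm:overfit}
Fix $C>0$ and $m\ge2$.
Let $\lambda:=2/(2+Cm)$ and $\tau:=(1-\lambda)/2$.
For every $n$ there are a distribution with deterministic labels and $m$ kernels with $R=1$ such that, with probability tending to $1$ as $n\to\infty$:
\begin{enumerate}
\item every base classifier has $\|w_t\|^2\le5$ and test error at most $3\lambda$;
\item $y_if_\Sigma(x_i)\ge\tau/2$ for every $i$, yet $f_\Sigma$ has test error at least $1/(1+51\lambda)$.
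\end{enumerate}
\end{theorem}
\begin{proof}
The input space consists of a set $A$ of $n^3$ equally likely points and two further points $P,Q$.
All labels are $+1$.
The masses $a,p,q$ of $A,P,Q$ are determined by
\[
q=\lambda a\,\frac{1+\tau}{1-\tau},\qquad p=16q,\qquad a+p+q=1 .
\]
Since $\tau<\frac12$, we have $q<3\lambda a$ and $a>1/(1+51\lambda)$.
Let $g_t$ take the values $1,\beta_t,-1$ on $A,P,Q$, where $\beta_t=\frac12$ for $t<m$ and $\beta_m=\frac14$.
Define
\[
k_t(x,x'):=\tfrac12g_t(x)g_t(x')+\tfrac12\one[x=x'\in A].
\]
With probability tending to $1$, no point of $A$ is sampled twice, and we assume so.
Let $n_A,n_P,n_Q$ be the sample counts.
All limits below are in probability.

For the kernel $k_t$, a classifier has the form $\theta g_t+v$, where $v$ is supported on $A$, and $\|w\|^2=2\theta^2+2\|v\|^2$.
Consider $v=0$ and
\[
\theta=\frac{C(n_P\beta_t-n_Q)}{2+C(n_P\beta_t^2+n_Q)}\longrightarrow\frac{16\beta_t-1}{16\beta_t^2+1}\in\Big\{\frac75,\frac32\Big\}.
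\]
Once $1<\theta<1/\beta_t$, the points of $A$ have no slack and the gradient of $J$ vanishes.
So this is the optimal classifier.
It has $2\theta^2\le5$, and it errs only on $Q$.

For the kernel $k_\Sigma$, a classifier is the sum of a function with values $\theta,u,-\theta$ on $A,P,Q$ and a function $v$ supported on $A$.
Here $(\theta,u)\in\R^2$ is arbitrary, because $\beta_1\ne\beta_m$.
The regularizer is $N(\theta,u)+\|v\|^2/m$, where $N$ is a nonnegative quadratic form that does not depend on $n$.
For each sampled point of $A$,
\[
\min_{s\in\R}\Big\{\frac{s^2}m+\frac C2(1-\theta-s)_+^2\Big\}=\frac{C\lambda}2(1-\theta)_+^2,
\]
and the minimizer leaves slack $\lambda(1-\theta)_+$.
Hence $(\theta,u)$ minimizes
\[
N(\theta,u)+\frac C2\Big[n_A\lambda(1-\theta)_+^2+n_Q(1+\theta)_+^2+n_P(1-u)_+^2\Big].
\]
The convex function $F(\theta):=a\lambda(1-\theta)_+^2+q(1+\theta)_+^2$ has the unique minimizer $-\tau$.
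Comparing the optimum with $(-\tau,1)$ gives $F(\theta)+p(1-u)_+^2\le F(-\tau)+o(1)$.
Thus $\theta\to-\tau$ and $(1-u)_+\to0$.
The training margins are therefore at least $1-o(1)$ at $P$.
They tend to $\tau$ at $Q$, and to $1-\lambda(1+\tau)=(2-\lambda)\tau$ on $A$.
Every unsampled point of $A$ has margin $\theta<0$, so the test error is at least $a(1-n^{-2})$.
\end{proof}

For $m=2$ and $C=\frac12$, the sum has margin at least $\frac1{12}$ on the whole dataset and test error at least $\frac1{35}$, however large $n$ is.
Rescaling does not remove the problem, since the same proof applies to the average of the kernels with $\lambda=2/(2+C)$.
The constant labels are also inessential.
We may attach a uniform random sign to each input, use it as the label, and multiply all feature maps by it, without changing $y\phi(x)$.

\section{Upper Bounds for Noisy Data}

In Theorem \ref{thm:overfit}, every base kernel is able to memorize $A$, but no base classifier needs to.
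The base norms therefore do not reveal this ability.
We now show that label noise forces them to reveal it.

\begin{lemma}\label{lem:noise}
Let $\cD$ be $\eta$-noisy with $\eta>0$.
If $k(x,x)\le R^2$ for all $x$ and $\E\|w\|^2\le B^2$, then
\[
\E\,d(K)\le BR\sqrt{\frac n{2\eta}} .
\]
\end{lemma}
\begin{proof}
Condition on the inputs and write $\phi_j:=\phi(x_j)$.
Let $r_y(u):=y(1-yu)_+$, so that \eqref{eq:kkt} reads $w=C\sum_jr_{y_j}(f(x_j))\phi_j$.
Both $r_1$ and $r_{-1}$ are non-increasing and $1$-Lipschitz, and $r_1-r_{-1}\ge2$.

Fix all labels except $y_i$.
Let $w^+,w^-$ be the solutions for $y_i=1$ and $y_i=-1$, and let $g:=w^+-w^-$.
Subtracting their KKT conditions gives
\[
g=Cb\,\phi_i-C\sum_{j=1}^n\nu_j\ip g{\phi_j}\phi_j
\]
for some $b\ge2$ and $\nu_j\in[0,1]$.
Therefore
\[
\ip g{\phi_i}=Cb\,\Big\langle\phi_i,\Big(I+C\sum_j\nu_j\phi_j\phi_j^\top\Big)^{-1}\phi_i\Big\rangle\ge2h_i .
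\]
We now express the effect of flipping a label as a covariance, as in Efron \cite{efron}.
Let $p_i:=\Pr[y_i=1\mid x_i]$.
Let $\zeta_i:=1/p_i$ if $y_i=1$, and $\zeta_i:=-1/(1-p_i)$ otherwise.
The $\zeta_i$ are independent and centered, with variance at most $2/\eta$.
The expectation of $\zeta_i\ip w{\phi_i}$ over $y_i$ is exactly $\ip g{\phi_i}$.
Taking expectations over all labels and applying Cauchy--Schwarz,
\[
2d(K)\le\E_y\Big\langle w,\sum_i\zeta_i\phi_i\Big\rangle\le\sqrt{\E_y\|w\|^2}\,\sqrt{2nR^2/\eta}.
\]
Averaging over the inputs with Jensen's inequality completes the proof.
\end{proof}

By (D2), for $(B,R)$-bounded base kernels we obtain
\begin{equation}\label{eq:dsum}
\E\,d(K_\Sigma)\le\rho n .
\end{equation}
It remains to bound the gap by the effective dimension.
If deleting a sample leaves the other support vectors unchanged, its effect has a closed form \cite{vc}.
We need a bound that holds without this assumption.
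Let $u_j:=y_jf(x_j)$, and let $u_j^{(i)}$ and $\xi_j^{(i)}$ be the margin and slack of sample $j$ when the SVM is trained without sample $i$.

\begin{lemma}\label{lem:loo}
Suppose $Ck(x,x)\le\kappa$ for all $x$.
For every dataset and every $i$,
\begin{equation}\label{eq:loo-basic}
u_i^{(i)}\le u_i\qquad\text{and}\qquad\sum_{j\ne i}\big(\xi_j^{(i)}-\xi_j\big)^2\le\kappa\xi_i^2 .
\end{equation}
Furthermore,
\[
\sum_i\big[\psi(u_i^{(i)})-\psi(u_i)\big]\le\frac c\gamma\,d(K)\ln\ln(16+\kappa).
\]
\end{lemma}
\begin{proof}
Fix $i$, let $w^{(i)}$ be the solution without sample $i$, and let $g:=(w-w^{(i)})/\sqrt C$.
Define $G_j:=\ip g{z_j}=u_j-u_j^{(i)}$ and $\Delta_i:=G_i$.
By \eqref{eq:kkt}, $g=\xi_iz_i-\sum_{j\ne i}(\xi_j^{(i)}-\xi_j)z_j$.
Taking the inner product with $g$,
\begin{equation}\label{eq:energy}
\xi_i\Delta_i=\|g\|^2+\sum_{j\ne i}\big(\xi_j^{(i)}-\xi_j\big)G_j .
\end{equation}
The map $u\mapsto u_+$ is monotone and $1$-Lipschitz, so the $j$th summand is at least $(\xi_j^{(i)}-\xi_j)^2$.
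It is also at least $\min\{G_j^2,\xi_j|G_j|\}$, because $\xi_j^{(i)}-\xi_j=\max\{G_j,-\xi_j\}$ whenever $\xi_j>0$.
Now $\Delta_i^2\le\kappa\|g\|^2\le\kappa\xi_i\Delta_i$, which gives the classical bound $0\le\Delta_i\le\kappa\xi_i$ \cite{jh,z03}.
This proves \eqref{eq:loo-basic}.

Write $d:=d(K)$.
We claim that for every $\tau>0$,
\begin{equation}\label{eq:scale}
\sum_{i:\,\xi_i\le\tau}\min\Big\{1,\frac{\xi_i\Delta_i}{\tau^2}\Big\}\le2d .
\end{equation}
Let $S:=\{j:\xi_j\le\tau\}$ and $z_j':=(\xi_j/\tau)z_j$ for $j\in S$.
Fix $i\in S$ with $s:=\xi_i\Delta_i/\tau^2>0$, and consider $j\in S\setminus\{i\}$.
If $|G_j|\le\xi_j$, we use $\ip g{z_j'}^2\le G_j^2$.
Otherwise \eqref{eq:energy} gives $\xi_j|G_j|\le\xi_i\Delta_i$, so $\ip g{z_j'}^2\le s\,\xi_j|G_j|$.
Applying \eqref{eq:energy} again,
\[
\|g\|^2+\sum_{j\in S\setminus\{i\}}\ip g{z_j'}^2\le\max\{1,s\}\,\xi_i\Delta_i,
\qquad\text{while}\qquad \ip g{z_i'}^2=s\,\xi_i\Delta_i .
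\]
By \eqref{eq:lev}, the leverage score of $z_i'$ in the family $(z_j')_{j\in S}$ is at least $s/(s+\max\{1,s\})\ge\frac12\min\{1,s\}$.
These scores sum to at most $d$ by (D1), which proves \eqref{eq:scale}.

If $\xi_i>1$, then $u_i^{(i)}\le u_i<0$ and both ramp losses equal $1$.
If $\xi_i=0$, then $\Delta_i=0$.
In all other cases the ramp losses differ by at most $\min\{1,\Delta_i\}/\gamma$.
So it suffices to bound the sum of $\min\{1,\Delta_i\}$ over the indices with $0<\xi_i\le1$.
We split them into two groups.
\begin{itemize}
\item \emph{Indices with $\Delta_i\le\sqrt{\xi_i}$.}
If $\xi_i\in(\tau/2,\tau]$ with $\tau\le1$, then $\Delta_i\le2\sqrt\tau\min\{1,\xi_i\Delta_i/\tau^2\}$.
Summing \eqref{eq:scale} over $\tau=1,\frac12,\frac14,\ldots$, this group contributes at most $14d$.
\item \emph{Indices with $\Delta_i>\sqrt{\xi_i}$.}
Here $\xi_i\Delta_i>\xi_i^{3/2}$, and $\Delta_i\le\kappa\xi_i$ forces $\xi_i>\kappa^{-2}$.
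By \eqref{eq:scale} with $\tau=1$, at most $6d$ of these indices have $\xi_i>\frac12$.
Let $\tau_l:=2^{-(4/3)^l}$ for $l\ge0$.
If $\xi_i\in(\tau_{l+1},\tau_l]$, then $\xi_i\Delta_i>\tau_l^2$, so each such interval holds at most $2d$ of the indices.
Only $O(\ln\ln(16+\kappa))$ values of $l$ have $\tau_l>\kappa^{-2}$.\qedhere
\end{itemize}
\end{proof}

The next lemma relates leave-one-out effects to the gap in both directions, so it also serves our lower bound.

\begin{lemma}\label{lem:gap}
Suppose $Ck(x,x)\le\kappa$ for all $x$.
Let $f$ be trained on $n$ samples, and let $u_i,u_i^{(i)}$ refer to a dataset of $n+1$ samples.
Then for each $i\in[n+1]$,
\[
\Big|\E\gap(f)-\E\big[\psi(u_i^{(i)})-\psi(u_i)\big]\Big|\le\frac1\gamma\sqrt{\frac\kappa n}.
\]
\end{lemma}
\begin{proof}
By exchangeability, $\E\gap(f)=\E\psi(u_i^{(i)})-\frac1n\sum_{j\ne i}\E\psi(u_j^{(i)})$ and $\E\psi(u_i)=\frac1n\sum_{j\ne i}\E\psi(u_j)$.
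Since $\gamma\le1$, the ramp loss is a $(1/\gamma)$-Lipschitz function of the slack.
By \eqref{eq:loo-basic} and Cauchy--Schwarz, the difference is at most
\[
\frac1{\gamma n}\,\E\sum_{j\ne i}\big|\xi_j^{(i)}-\xi_j\big|\le\frac1\gamma\sqrt{\frac\kappa n}\;\E\,\xi_i .
\]
Finally, $\E\,\xi_i^2\le1$ by \eqref{eq:apriori} and exchangeability.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\cD$ be $\eta$-noisy with $\eta>0$, let the base kernels be $(B,R)$-bounded, and let $\rho$ be as in \eqref{eq:rho}.
Then
\[
\E\gap(f_\Sigma)\le\frac c\gamma\,\rho\,\ln\ln(16+CmR^2)+\frac1\gamma\sqrt{\frac{CmR^2}n}.
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:gap} to $k_\Sigma$ with $\kappa=CmR^2$, average over $i$, and apply Lemma \ref{lem:loo}.
By (D3) and \eqref{eq:dsum}, the expected effective dimension on $n+1$ samples is at most $\rho(n+1)$.
\end{proof}

We next allow the subset of kernels to be chosen after seeing the data.
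The resulting bound decays more slowly, but it depends on $m$ only through $\rho$ and holds with high probability.

\begin{theorem}\label{thm:subsets}
Let $\omega(s):=\sqrt{s\ln(e+1/s)}$, with $\omega(0):=0$.
For every distribution and all base kernels,
\[
\E\max_{\cI\subseteq[m]}\gap(f_\cI)\le\frac c\gamma\,\omega\Big(\frac{\E\,d(K_\Sigma)}n\Big).
\]
With probability at least $1-\delta$, the maximum exceeds the right side by at most $\sqrt{\ln(1/\delta)/(2n)}$.
Under the assumptions of Theorem \ref{thm:upper}, the right side is at most $c\,\omega(\rho)/\gamma$.
\end{theorem}
The proof splits the spectrum of $K_\Sigma$ into large and small eigenvalues, as in local Rademacher analysis \cite{bbm}.
It appears in Appendix \ref{app:subsets}.

\section{Lower Bound for Noisy Data}

We now show that $\rho$ has the right dependence on each of $m$, $B$, $\eta$ and $n$.

\begin{theorem}\label{thm:lower}
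For every $C>0$ and $\gamma\in(0,1]$ there are $c_0,B_0,n_0>0$ with the following property.
Let $m\ge2$, $B\ge B_0$, $n\ge n_0$ and $\eta\in(0,\frac12]$.
Then there are an $\eta$-noisy distribution on a finite set and $m$ kernels with $R=1$ such that
\[
\E\max_{t\in[m]}\|w_t\|^2\le B^2
\qquad\text{and}\qquad
\E\gap(f_\Sigma)\ge c_0\min\Big\{1,\frac{mB}{\sqrt{\eta n}}\Big\}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The complete argument is in Appendix \ref{app:lower}.
Each base kernel has $D$ features that are spread over a constant fraction of the data, which we call the bulk.
The bulk keeps their weights small: the squared norm of these weights is $O(1+\eta D^2/n)$.
So we can afford $D$ of order $B\sqrt{n/\eta}$.

Each feature is also nonzero on one rare point of mass $1/n$.
The kernels come in pairs, whose features agree on the bulk and have opposite signs on the rare points.
Adding a pair cancels the interaction between the bulk and the rare points.
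The sum is then free to memorize about $mD/2$ rare points.
As in Theorem \ref{thm:overfit}, two further points ensure that each base classifier already fits the rare points on average, while the sum gives them a value near zero unless it memorizes them.
This produces a gap of order $mD/n$.
\end{proof}

For fixed $C$ and $\gamma$, with $R=1$ and $B\ge1$, the last term of Theorem \ref{thm:upper} is $O(\rho)$.
Since the gap never exceeds $1$, Theorems \ref{thm:upper} and \ref{thm:lower} match up to a factor $O(\ln\ln(16+m))$.
At fixed accuracy $\eps<c_0$ this factor disappears.
Theorem \ref{thm:subsets} makes the expected gap at most $\eps$ for all $n$ beyond a constant multiple of $m^2B^2/\eta$.
Theorem \ref{thm:lower} shows that this can fail whenever $n_0\le n\le m^2B^2/\eta$.
Taking $B_0^2\ge n_0$, the sample complexity for both kernel sums and kernel subsets is therefore
\[
\Theta\big(m^2B^2/\eta\big)\qquad\text{for all } m\ge2 \text{ and } B\ge B_0 .
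\]

\section{Bounds for Other Losses}

Meyer and Honorio suggest that their approach extends to other convex learning problems.
To test this, we replace $\ell$ in Definition \ref{def:svm} by any convex function $\ell:\R\to[0,\infty)$ that has a Lipschitz derivative and satisfies $\ell'(0)<0$.
By rescaling $C$, we may assume $\ell(0)=\frac12$.
We make no assumption about noise in this section.

\begin{theorem}\label{thm:loss}
Fix such a loss $\ell$, a penalty $C>0$, and $\gamma\in(0,1]$.
\begin{enumerate}
\item Suppose $\ell$ has no minimizer.
Then for every distribution and all $(B,R)$-bounded base kernels,
\[
\E\max_{\cI\subseteq[m]}\gap(f_\cI)=O\big(\omega(m/\sqrt n)\big),
\]
where the constant depends only on $\ell,C,\gamma,B,R$.
\item Suppose $\ell$ has a minimizer.
Then there are $B,c_0>0$ such that, for every large $n$, some distribution and two $(B,1)$-bounded kernels satisfy $\E\gap(f_\Sigma)\ge c_0$.
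\end{enumerate}
\end{theorem}

If $\ell$ has no minimizer, then every sample has a positive KKT multiplier.
The randomness of the inputs then does the work that label noise does in Lemma \ref{lem:noise}.
The logistic loss falls in the first case, so $n\gg m^2$ samples suffice for it.
The squared loss and the squared hinge loss fall in the second case.
The proof appears in Appendix \ref{app:loss}.

\section{Conclusion}

For non-separable data, optimality of the base classifiers does not bound the norm of the kernel sum classifier.
Under label noise it bounds the effective dimension instead, and this determines the sample complexity.

Three quantitative questions remain.
We do not know whether the factor $\ln\ln m$ in Theorem \ref{thm:upper} is necessary.
For kernel subsets our bounds match at fixed accuracy, but the gap for small $\rho$ is only located between the orders $\rho$ and $\omega(\rho)$.
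Finally, we have not proved a matching lower bound for losses without a minimizer.

\appendix

\section{Proof of the Kernel Subset Bound (Theorem \ref{thm:subsets})}\label{app:subsets}

Since $J(w_\cI)\le J(0)=Cn/2$, padding $w_\cI$ with zeros shows that every $f_\cI$ lies in the fixed class
\[
\cF:=\big\{\ip w{\phi_\Sigma(\cdot)}:\|w\|^2\le Cn\big\}.
\]
This is the only property of the training loss that we use.
Fix a dataset, let $d:=d(K_\Sigma)$, and let $\sigma_1,\ldots,\sigma_n$ be independent uniform signs.
We will show that
\begin{equation}\label{eq:rad}
\E_\sigma\sup_{f\in\cF}\sum_i\sigma_i\psi(y_if(x_i))\le\frac c\gamma\,n\,\omega(d/n).
\end{equation}
The function $\omega$ is increasing and concave.
So symmetrization and Jensen's inequality turn \eqref{eq:rad} into the stated bound on $\E\sup_{\cF}\gap$.
McDiarmid's inequality gives the tail bound, and \eqref{eq:dsum} gives the last claim.

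The margin vectors of $\cF$ form the ellipsoid $\{\sqrt n\,(C\tilde K_\Sigma)^{1/2}v:\|v\|\le1\}$.
Let $r$ be the number of eigenvalues of $C\tilde K_\Sigma$ above $1$.
Then $r\le2d$, and the remaining eigenvalues sum to at most $2d$.
Split each margin vector as $a+b$, where $a$ is its projection onto the top $r$ eigenvectors.
The vectors $b$ satisfy
\[
\|b\|^2\le n\qquad\text{and}\qquad\E_\sigma\sup_b\ip\sigma b\le\sqrt{2dn}.
\]
For a fixed $a'\in\R^n$, let $Z_{a'}:=\sup_b\sum_i\sigma_i\psi(a_i'+b_i)$.
The contraction inequality gives $\E Z_{a'}\le\sqrt{2dn}/\gamma$.
This proves \eqref{eq:rad} when $r=0$.

Otherwise $\frac12\le d\le n$.
Let $L:=\lceil\sqrt{n/d}\,\rceil$.
Form $a'$ by clipping each $a_i$ to $[-L-1,L+1]$ and rounding down to a multiple of $1/L$.
Clipping does not change $\psi(a_i+b_i)$ when $|b_i|\le L$, and at most $n/L^2$ coordinates have $|b_i|>L$.
Hence
\[
\sum_i\big|\psi(a_i+b_i)-\psi(a_i'+b_i)\big|\le\frac n{L^2}+\frac n{\gamma L}\le\frac{2\sqrt{dn}}\gamma .
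\]
The vector $a'$ is determined by at most $N:=5nL^2$ affine inequalities in the $r$-dimensional variable $a$.
By the standard count for hyperplane arrangements, it takes at most $H:=(eN/r)^r$ values.
Since $r\le2d\le N\le20n^2/d$, we have $\ln H\le2d\ln(10e\,n^2/d^2)$.

Changing one sign changes $Z_{a'}$ by at most $2$.
So $Z_{a'}-\E Z_{a'}$ is sub-Gaussian with variance proxy $n$, and
\[
\E_\sigma\max_{a'}Z_{a'}\le\frac{\sqrt{2dn}}\gamma+\sqrt{2n\ln H}.
\]
Combining the last two displays proves \eqref{eq:rad}.\qed

\section{Proof of the Lower Bound (Theorem \ref{thm:lower})}\label{app:lower}

Let $b:=\min\{\gamma,C/(1+C)\}$ and $a:=(b/40)^2$.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$ and $\gamma$.
We choose a small constant $c_1\le a/2$ first, and large constants $B_0\ge1$ and $n_0$ afterwards.
Define
\[
M:=\min\big\{\lfloor m/2\rfloor,\lfloor\sqrt n\rfloor\big\},\qquad
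D:=\Big\lfloor c_1\min\big\{B\sqrt{n/\eta},\ n/M\big\}\Big\rfloor .
\]
The quantity inside the last floor is at least $c_1\sqrt n\ge1$.
Since $M\ge m/3$ or $M\ge\sqrt n/2$,
\begin{equation}\label{eq:mass}
c_1\ \ge\ \frac{MD}n\ \ge\ \frac{c_1}2\min\Big\{1,\frac{MB}{\sqrt{\eta n}}\Big\}\ \ge\ \frac{c_1}6\min\Big\{1,\frac{mB}{\sqrt{\eta n}}\Big\}.
\end{equation}

\paragraph{The distribution.}
The input space is the disjoint union of three parts:
\begin{itemize}
\item two points $P$ and $Q$, each of mass $(1-a)/2$;
\item the \emph{rare points} $(s,l)\in[M]\times[D]$, each of mass $1/n$;
\item the \emph{bulk} $\{\pm D^{-1/2}\}^D$, with the remaining mass $a-MD/n\ge a/2$ spread uniformly.
\end{itemize}
Let $A$ be the union of the rare points and the bulk.
The label at $Q$ is a fair sign.
Everywhere else it is $+1$ with probability $1-\eta$, so it has mean $\mu:=1-2\eta$.

\paragraph{The kernels.}
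Let $g_\pm$ take the values $1$, $\frac12\pm\frac3{10}$, $\frac25$ on $A,P,Q$.
For $s\in[M]$, define $\chi_{s,\pm}(x)\in\R^D$ to be $x$ on the bulk, the signed basis vector $\pm e_l$ at the rare point $(s,l)$, and $0$ elsewhere.
We use the $2M$ kernels
\[
k_{s,\pm}(x,x'):=\tfrac12g_\pm(x)g_\pm(x')+\tfrac12\ip{\chi_{s,\pm}(x)}{\chi_{s,\pm}(x')},
\]
together with $m-2M$ zero kernels.
They all have $R=1$.

\paragraph{A good event.}
Let $\cE$ be the event that the $n$ samples satisfy both of the following conditions.
\begin{enumerate}
\item[(E1)] At most $2an$ samples lie in $A$.
Each label occurs at $Q$ at least $n/5$ times, and these two counts differ by at most $an$.
\item[(E2)] For every $v\in\R^D$, at least $an/100$ samples are bulk points $x$ with label $+1$ and $\ip vx\le-\|v\|/(2\sqrt D)$.
\end{enumerate}
We claim that $\Pr[\cE]\ge1-e^{-\Omega(n)}$.
Hoeffding's inequality handles (E1).
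For (E2) we use the small-ball method \cite{km}.
For a uniform bulk point, $X:=\ip vx$ is symmetric, with $\E X^2=\|v\|^2/D$ and $\E X^4\le3(\E X^2)^2$.
The Paley--Zygmund inequality gives $\Pr[X\le-\|v\|/(2\sqrt D)]\ge3/32$.
So each set in (E2) has probability at least $3a/128>2a/100$.
These sets have VC dimension at most $D+1\le c_1n+1$.
By the Vapnik--Chervonenkis inequality \cite[Chapters 12 and 13]{dgl}, all their frequencies are within $a/100$ of their probabilities, except with probability
\[
8\Big(\frac{en}{D+1}\Big)^{D+1}\exp\Big(-\frac{n(a/100)^2}{32}\Big).
\]
This is $e^{-\Omega(n)}$ when $c_1$ is small enough.

\paragraph{The base solutions are short.}
Fix a kernel $k_{s,\pm}$ and drop the subscripts.
A classifier has the form $\theta g+\ip v{\chi}$, with $\|w\|^2=2\theta^2+2\|v\|^2$.
At $(\theta,v)=(\mu,0)$ all margins are at most $1$.
So the gradient of $J$ there is $(2\mu-U,-V)$, where
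\[
r_j:=y_j-\mu g(x_j),\qquad U:=C\sum_jr_jg(x_j),\qquad V:=C\sum_jr_j\chi(x_j).
\]
The summands of $U$ are bounded.
They are also centered, because $r_j$ has conditional mean zero on $A$ and $g(P)(1-g(P))=\frac4{25}=g(Q)^2$.
Since $U$ depends on the kernel only through the sign $\pm$, we get $\E\max(2\mu-U)^2=O(n)$, where the maximum is over all $2M$ kernels.

Next, write $V=V_0\pm V_s$, where $V_0$ comes from the bulk and $V_s$ from the rare points $(s,\cdot)$.
Given the inputs, the $r_j$ with $x_j\in A$ are independent and centered, with variance at most $4\eta$.
Hence
\[
\E\max\|V\|^2\le2\sum_{s=0}^M\E\|V_s\|^2\le8C^2\eta n .
\]

Now let $(\theta,v)$ be optimal and let $\delta:=\theta-\mu$.
Moving from $(\mu,0)$ to $(\theta,v)$ changes the $j$th margin by $\eps_j:=y_j(\delta g(x_j)+\ip v{\chi(x_j)})$.
For $u\le1$ we have $\ell(u+\eps)\ge\ell(u)+\ell'(u)\eps+\frac12\min\{\eps,0\}^2$.
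Thus $J(\theta,v)\le J(\mu,0)$ implies
\[
\frac C2\sum_j\min\{\eps_j,0\}^2\le|2\mu-U|\,|\delta|+\|V\|\,\|v\| .
\]
On $\cE$, the samples at $Q$ contribute at least $\frac n5\cdot\frac4{25}\delta^2$ to the sum on the left.
The samples in (E2) contribute at least
\[
\frac{an}{100}\Big(\frac{\|v\|}{2\sqrt D}-|\delta|\Big)_+^2\ge\frac{an}{100}\Big(\frac{\|v\|^2}{8D}-\delta^2\Big).
\]
So the left side is $\Omega(n)\cdot(\delta^2+\|v\|^2/D)$.
By Cauchy--Schwarz, on $\cE$ we have
\[
\delta^2+\|v\|^2\le D\Big(\delta^2+\frac{\|v\|^2}D\Big)=O\Big(\frac D{n^2}\Big)\cdot\big((2\mu-U)^2+D\|V\|^2\big)
\]
for all $2M$ kernels at once.
Outside $\cE$ we use \eqref{eq:apriori}.
Altogether,
\[
\E\max_t\|w_t\|^2=O\Big(1+\frac{\eta D^2}n\Big)=O(1+c_1^2B^2),
\]
which is at most $B^2$ for small $c_1$ and large $B_0$.

\paragraph{The sum is nearly zero on unsampled rare points.}
Let $\bar g:=(g_++g_-)/2$.
The cross terms cancel within each pair of kernels, so
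\begin{align*}
k_\Sigma(x,x')={}&M\bar g(x)\bar g(x')+\tfrac{9M}{100}\one[x=x'=P]\\
&+M\ip x{x'}\one[x,x'\text{ in the bulk}]+\one[x=x'\text{ is rare}].
\end{align*}
By \eqref{eq:kkt}, the number $\theta:=M\sum_j\alpha_jy_j\bar g(x_j)$ satisfies
\begin{equation}\label{eq:rare}
f_\Sigma(Q)=\tfrac25\theta,\qquad f_\Sigma(x)=\theta+C\sum_{j:\,x_j=x}y_j\xi_j\quad\text{for every rare }x .
\end{equation}
We claim that $|\theta|\le b/4$ on $\cE$, even if one extra rare sample is added to the dataset.

Let $u_P,u_Q$ be the values $f_\Sigma(P),f_\Sigma(Q)$ clipped to $[-1,1]$.
Clipping does not increase the loss for either label.
Compare $f_\Sigma$ with the function that equals $u_P$ at $P$ and $0$ elsewhere.
This function has a weight vector of squared norm at most $100/(9M)\le12$.
Writing $n_A,n_Q$ for the sample counts, optimality gives
\[
\sum_{j:\,x_j=Q}(1-y_ju_Q)^2\le\frac{12}C+n_Q+n_A .
\]
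Expanding the square and using (E1),
\[
\frac{2n}5u_Q^2\le\frac{12}C+(2an+1)+2an\le5an
\]
for large $n$.
So $|u_Q|\le4\sqrt a<1$.
Hence $u_Q=f_\Sigma(Q)$, and $|\theta|\le10\sqrt a=b/4$ as claimed.

\paragraph{The gap.}
Draw one more sample, with index $i=n+1$.
Consider the event that $\cE$ holds, $y_i=1$, and $x_i$ is a rare point that does not occur among the first $n$ samples.
For large $n$, its probability is at least
\[
\frac{MD}n\cdot\frac12\cdot\Big(\big(1-\tfrac1n\big)^n-e^{-\Omega(n)}\Big)\ge\frac{MD}{8n}.
\]
On this event, \eqref{eq:rare} for the first $n$ samples gives $u_i^{(i)}\le b/4$.
For all $n+1$ samples, \eqref{eq:rare} gives $u_i=\theta+C(1-u_i)_+$ with $|\theta|\le b/4$.
Thus $u_i=(\theta+C)/(1+C)\ge3b/4$.
Since $b\le\gamma\le1$, we get $\psi(u_i^{(i)})-\psi(u_i)\ge b/2$.
Outside this event the difference is nonnegative, by \eqref{eq:loo-basic}.
Lemma \ref{lem:gap} with $\kappa=2CM$ now yields
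\[
\E\gap(f_\Sigma)\ge\frac b{16}\cdot\frac{MD}n-\frac1\gamma\sqrt{\frac{2CM}n}.
\]
The factor $\sqrt{M/n}$ is at most $n^{-1/4}$, and also at most $B_0^{-1}\cdot MB/\sqrt{\eta n}$.
By \eqref{eq:mass}, the second term is therefore at most half of the first when $B_0$ and $n_0$ are large.
The theorem follows with $c_0:=bc_1/192$.\qed

\section{Proof for Other Losses (Theorem \ref{thm:loss})}\label{app:loss}

\paragraph{Losses without a minimizer.}
Appendix \ref{app:subsets} applies to $\ell$ without change.
By (D2), it suffices to show that each base kernel has $\E\,d(K)=O(\sqrt n)$.
Constants may depend on $\ell,C,B,R$.

Let $\beta$ be the Lipschitz constant of $\ell'$.
Since $\ell'$ never vanishes, there are constants with $0<L_-\le|\ell'|\le L_+$ on $[-BR,BR]$.
Let $w_0:=\E w$, so that $\|w_0\|\le B$.
Define
\[
\varphi_i:=y_i\phi(x_i),\qquad a_i:=\ell'(\ip{w_0}{\varphi_i})\varphi_i,\qquad \bar a:=\E a_1,\qquad b_i:=a_i-\bar a,\qquad N:=\sum_ib_i .
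\]
The gradient $G:=\nabla J(w_0)$ equals $\E G+CN$.
Since $w_0-w$ and $N$ are both centered,
\begin{equation}\label{eq:cov}
\E\ip{w_0-w}G=-C\,\E\ip wN\le CBL_+R\sqrt n .
\end{equation}
On the other hand, $\nabla J(w)=0$.
So $G=H(w_0-w)$, where $H=I+C\sum_i\nu_i\varphi_i\varphi_i^\top$ for some $\nu_i\in[0,\beta]$.
For every vector $v$, it follows that
\begin{equation}\label{eq:var}
\ip{w_0-w}G=\ip G{H^{-1}G}\ge2\ip vG-\|v\|^2-C\beta\sum_i\ip v{\varphi_i}^2 .
\end{equation}
Let $\Lambda:=\E\,\varphi_1\varphi_1^\top$, let $W:=(I+Cn\Lambda)^{-1}$, and let $V:=\E\ip N{WN}=n\,\E\ip{b_1}{Wb_1}$.
We have $\E\ip{WN}G=CV$ and $\E\|WN\|^2\le V$.
By independence and $Cn\,W\Lambda W\preceq W$,
\[
C\,\E\sum_i\ip{WN}{\varphi_i}^2=Cn(n-1)\,\E\ip{b_1}{W\Lambda Wb_1}+Cn\,\E\ip{Wb_1}{\varphi_1}^2\le(1+CR^2)V .
\]
Take $v=sWN$ in \eqref{eq:var}, with $s:=C/(1+\beta+\beta CR^2)$.
This gives $\E\ip{w_0-w}G\ge sCV$, so $V=O(\sqrt n)$ by \eqref{eq:cov}.

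It remains to compare $V$ with the effective dimension.
By Cauchy--Schwarz,
\[
\ip{\bar a}{W\bar a}^2\le L_+^2\ip{W\bar a}{\Lambda W\bar a}\le\frac{L_+^2}{Cn}\ip{\bar a}{W\bar a}.
\]
Consequently,
\[
CV=Cn\,\E\ip{a_1}{Wa_1}-Cn\ip{\bar a}{W\bar a}\ge L_-^2\tr[Cn\Lambda W]-L_+^2 .
\]
The map $S\mapsto\tr[S(I+S)^{-1}]$ is concave on positive trace-class operators.
Jensen's inequality therefore gives $\E\,d(K)\le\tr[Cn\Lambda W]=O(\sqrt n)$.

\paragraph{Losses with a minimizer.}
Let $u_0$ minimize $\ell$.
Since $\ell'(0)<0$, we have $u_0>0$, and we can pick $u_1\in(0,u_0)$ with $\ell'(u_1)<0$.
The function $\bar\ell(u):=(\ell(u)+\ell(-u))/2$ is even and convex, and it tends to infinity with $|u|$.
Pick $Z>0$ with $\bar\ell(Z)>2$, and set
\[
b:=\min\{\gamma,\ u_1,\ C|\ell'(u_1)|/2\},\qquad T:=\max\{Z,\ u_0,\ 4Zu_0/b\}.
\]
The input space again consists of $P$, $Q$, and a set $A$ of $n^3$ equally likely points.
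The label is a fair sign at $Q$ and $+1$ elsewhere.
Both $A$ and $Q$ have mass $q$, and $P$ has mass $p=1-2q$, where
\begin{equation}\label{eq:balance}
p\,\frac{u_1}T\,\ell'(u_1)+q\,\bar\ell'(T)=0 .
\end{equation}
Since $\bar\ell'(T)>0$, this determines constants $p,q>0$.
Let $g$ take the values $u_0/T$, $u_1/T$, $1$ on $A,P,Q$, and define
\[
k_1(x,x'):=\tfrac12g(x)g(x')+\tfrac12\one[x=x'\in A],\qquad k_2(x,x'):=\one[x=x'=P].
\]
With probability $1-O(1/n)$, no point of $A$ is sampled twice, and the counts of $A$ and of each label at $Q$ are within $10\%$ of their means.
Since $\|w\|^2\le Cn$ and $|\gap|\le1$ always hold, we may restrict attention to this event.

For $k_2$, comparison with the weight $u_0$ gives $\|w_2\|\le u_0$.

For $k_1$, write $f_1=\theta g+v$ with $v$ supported on $A$, so that $\|w_1\|^2=2\theta^2+2\|v\|^2$.
The samples at $Q$ have total loss at least $0.9qn\bar\ell(\theta)$, so $J(w_1)\le J(0)$ gives $|\theta|=O(1)$.
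By uniqueness and symmetry, $v$ takes one value $v_0$ on the $n_A$ sampled points of $A$, and it vanishes elsewhere.
Let $F(\theta)$ be $\theta^2$ plus $C$ times the total loss at $P$ and $Q$.
Stationarity in $v$ and $\theta$ gives
\[
2v_0=-C\ell'(\theta u_0/T+v_0),\qquad F'(\theta)=2n_A(u_0/T)v_0 .
\]
If $v_0>0$, the first equation forces $\theta<T$, so $0<F'(\theta)\le F'(T)$.
If $v_0<0$, it forces $\theta>T$, so $F'(T)\le F'(\theta)<0$.
In all cases, $\|v\|^2=n_Av_0^2=O(F'(T)^2/n)$.
By \eqref{eq:balance}, $F'(T)-2T$ is a sum of $n$ independent, bounded, centered terms.
Hence $\E\|w_1\|^2=O(1)$.

Finally, write $f_\Sigma=\theta g+v+\theta'\one_P$.
Comparing with the function $u_0\one_P$, whose loss at $P$ is minimal, gives
\[
0.9\,qn\,\bar\ell(\theta)\le\frac{u_0^2}{2C}+1.1\,qn .
\]
So $|\theta|\le Z$ for large $n$, and therefore $|\theta u_0/T|\le b/4$.
Each unsampled point of $A$ thus has margin at most $b/4$.
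Each sampled point of $A$ has a margin $u$ that satisfies $u=\theta u_0/T-\frac C2\ell'(u)$.
Either $u\ge u_1\ge b$, or $-\frac C2\ell'(u)\ge b$.
In both cases $u\ge3b/4$.
Since empirical frequencies converge, $P$ and $Q$ contribute $o(1)$ to the expected gap, while $A$ contributes at least
\[
q\big(\psi(b/4)-\psi(3b/4)\big)-o(1)\ge\frac{qb}2-o(1).
\]
This proves the second part with $c_0:=qb/4$.\qed

\end{document}
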